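# The Reach and the Cost of Relaxation in the Generalized Newton Iterative Method for Generalized Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the relaxed generalized Newton (RGN) method and its inexact version (IRGN) for $Ax+B|x|=b$, with a constant relaxation matrix $\Omega$ independent of $b$. A real $\Omega$ giving global linear convergence, for all sufficiently small tolerances, exists exactly when the equation is uniquely solvable for every $b$. For $P$-matrix complementarity problems, $\Omega$ can be taken positive diagonal. In the worst case, however, the best nonnegative diagonal choice has norm $\kappa^{\Theta(n)}$ and needs $\kappa^{\Theta(n)}$ steps to halve the error, for large dimension $n$ and large entrywise condition number $\kappa$. We also give a three-dimensional example, with $\|A^{-1}\|\|B\|$ slightly below one, on which no positive semi-definite $\Omega$ gives global convergence. On this example, for every real $\Omega$, the IRGN method with tolerance $\theta>0$ either can fail or is, in the worst case, at most $80/\theta$ times faster than the guaranteed rate of the Picard iteration.

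**Key words:** *generalized absolute value equations, generalized Newton method, relaxation, $P$-matrix, lower bound*

**Mathematics Subject Classification:** *65F10, 65H10, 90C33*

## 1 Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the generalized absolute value equations (GAVE) are

$$F(x):=Ax+B|x|-b=0. \tag{1.1}$$

The choice $B=-I$ gives the absolute value equations (AVE). A linear complementarity problem (LCP) with matrix $M$ leads to (1.1) with

$$A=M+I,\qquad B=I-M. \tag{1.2}$$

Let $\mathcal D$ be the set of diagonal matrices with entries in $[-1,1]$, and put $J_\Delta=A+B\Delta$. The pair $(A,B)$ is *regular* if $J_\Delta$ is nonsingular for every $\Delta\in\mathcal D$.

**Lemma 1.1** ([3, 14]). *The GAVE (1.1) has a unique solution for every $b$ if and only if $(A,B)$ is regular. The pair (1.2) is regular if and only if $M$ is a $P$-matrix, that is, all principal minors of $M$ are positive.*

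Mangasarian's generalized Newton (GN) method [8] solves the AVE from any starting point if $\|A^{-1}\|<1/3$ [2, 5], if $\|A^{-1}\|_\infty<1/2$ [5, 11], if the spectral radius of $|A^{-1}|$ is below $1/3$ [6], or under $M$-matrix assumptions [12]. On other regular pairs it can cycle [5]. Li [7] added the identity to the generalized Jacobian. Yu, Zhang and Yuan [15] added a general positive semi-definite matrix $\Omega$ and allowed a relative residual $\theta$ in the linear solves. They proved convergence when

$$\|A^{-1}\|\,\big[\theta(\|A\|+3\|B\|+2\|\Omega\|)+3\|B\|+2\|\Omega\|\big]<1. \tag{1.3}$$

They advise against a dense or ill-conditioned $\Omega$, suggest a diagonal one, and test the method on problems of the form (1.2).

Condition (1.3) is weakest at $\Omega=0$, so it does not reveal what relaxation can achieve. We prove three results on this question.

1. Every regular pair has an explicit $\Omega$, not necessarily positive semi-definite, that gives global linear convergence for small $\theta$ (Theorem 3.2).
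2. For (1.2) this $\Omega$ can be positive diagonal, but it is exponentially large. On an explicit well-conditioned $P$-matrix, *every* nonnegative diagonal $\Omega$ that gives global convergence is exponentially large and makes the iteration exponentially slow. The bounds match up to a constant factor in the exponent (Theorem 4.3 and Corollary 4.4).
3. Even when $\|A^{-1}\|\|B\|<1$, all positive semi-definite choices can fail. At a fixed positive tolerance, no real $\Omega$ improves on the Picard rate by more than a constant factor in the worst case (Theorem 4.6).

To our knowledge, neither convergence on all regular pairs nor lower bounds over all choices of $\Omega$ in these classes were known for this method. A local analysis alone cannot give the lower bounds, since $\Omega=0$ terminates in one step near the solution. We therefore exclude small relaxations by cycles, and treat the others by their local behaviour.

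Several ingredients have earlier sources. Stabilization of a matrix by a graded diagonal scaling is due to Fisher and Fuller [4]. Nested solution of leading subproblems underlies Murty's method [9]. Time-scale hierarchies and stability of all principal submatrices appear in the study of linear-threshold networks [10], where the latter property does not by itself give global stability [1]. Our basic cycle is a version of the one in [5], and (4.4) is related to the secant condition for feedback loops [13].

Section 2 recalls the methods and gives two obstructions to convergence. Section 3 proves the convergence theorem, Section 4 proves the lower bounds, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $e_j$ is the $j$-th unit vector, $\mathbf 1$ is the vector of ones, and $D(x)=\mathbf{diag}(\mathbf{sign}(x))$. A *signature* is a diagonal matrix with diagonal entries $\pm1$. For a regular pair we use the condition number

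$$\kappa=\kappa(A,B)=\max_{\Delta,\Delta'\in\mathcal D}\ \max_{i,j}\ \big|(J_\Delta^{-1}J_{\Delta'})_{ij}\big|\ \ge 1 .$$

By Cramer's rule, each entry is a linear fractional function without poles, hence monotone, in each diagonal entry of $\Delta$ and $\Delta'$. The maximum is therefore attained at signatures. Finally, $Q$ is the $3\times3$ cyclic shift: $Qe_1=e_2$, $Qe_2=e_3$, $Qe_3=e_1$. For a signature $D$, the matrix $QD$ is orthogonal with characteristic polynomial $z^3-\det D$.

## 2 The RGN and IRGN Iterative Methods

**Algorithm 2.1** ([15]). Choose $\Omega\in\mathbb R^{n\times n}$, $\theta\in[0,1)$ and $x^0\in\mathbb R^n$. For $k=0,1,\dots$, take any $x^{k+1}$ with

$$\big\|(J_{D(x^k)}+\Omega)(x^{k+1}-x^k)+F(x^k)\big\|\le\theta\|F(x^k)\|. \tag{2.1}$$

This is the IRGN method. For $\theta=0$ it is the RGN method

$$(J_{D(x^k)}+\Omega)x^{k+1}=\Omega x^k+b. \tag{2.2}$$

Unlike [15], we assume that $\Omega$ is symmetric positive semi-definite only where we say so.

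**Definition 2.2.** The matrix $\Omega$ is *$\theta$-convergent* for $(A,B)$ if $J_{D(x)}+\Omega$ is nonsingular for all $x$ and, for every $b$, all sequences satisfying (2.1) converge to one and the same solution of (1.1).

A $\theta$-convergent matrix is $0$-convergent. Every solution is a fixed point of (2.2), so only regular pairs can have a $0$-convergent matrix.

The first obstruction is local instability. Some care is needed because the iteration is discontinuous and $\Omega$ may be singular.

**Lemma 2.3.** *Suppose that one of the following holds.*

*(a) $\Omega$ is $\theta$-convergent for some $\theta>0$.*

*(b) $\Omega=YY^\top$ is $0$-convergent, and $Y^\top J_\Delta^{-1}Y$ is nonsingular for all $\Delta\in\mathcal D$.*

*Then, for every signature $D$, all eigenvalues of $J_D^{-1}\Omega$ have real part greater than $-1/2$.*

*Proof.* Suppose an eigenvalue $\mu$ has $\operatorname{Re}\mu\le-1/2$. Then $T=(J_D+\Omega)^{-1}\Omega$ has the eigenvalue $\mu/(1+\mu)$, of modulus at least one. Hence $\mathcal E=\{d\in\mathbb R^n:T^kd\to0\}$ is a proper subspace, and $Td\in\mathcal E$ implies $d\in\mathcal E$. Take $x^*=D\mathbf 1$ and $b=J_Dx^*$. An exact step from a point with $D(x)=D$ multiplies the error by $T$.

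(a) Start outside $x^*+\mathcal E$. If $D(x^k)=D$, take the exact step. Otherwise choose a point satisfying (2.1) outside $x^*+\mathcal E$. This is possible because $F(x^k)\neq0$, so the admissible set has interior. The sequence never meets $x^*+\mathcal E$. If it converged to $x^*$, its error would eventually be multiplied by $T$ at each step and so would lie in $\mathcal E$, a contradiction.

(b) The matrix $Y$ has full column rank and $\ker Y^\top\subseteq\mathcal E$, so $Y^\top\mathcal E$ is a proper subspace. Put $\xi^k=Y^\top x^k$ and $J=J_{D(x^k)}$. By (2.2), $\xi^{k+1}$ is an affine function of $\xi^k$ with linear part $Z=Y^\top(J+\Omega)^{-1}Y$. For $H=Y^\top J^{-1}Y$ we have $H=Z(I+H)$, so $Z$ is nonsingular.

Thus each finite sequence of sign patterns defines an affine surjection $x^0\mapsto\xi^k$. Convergence requires $\xi^k\in Y^\top(x^*+\mathcal E)$ for some $k$. The convergent starting points therefore lie in a countable union of null sets, a contradiction. □

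The second obstruction is a cycle that survives perturbation. Put $v^k=\tfrac12Q^k(1,-1,-3)^\top$.

**Lemma 2.4.** *Let $E,W\in\mathbb R^{3\times3}$ satisfy $\|E\|+\|W\|\le1/10$. If $\|x-v^k\|\le1/3$ and*

$$(I+QD(x)+E+W)y=Wx-\mathbf 1,$$

*then $\|y-v^{k+1}\|\le1/3$. In particular, a sequence of such steps starting at $v^0$ does not converge.*

*Proof.* We have $D(x)=D(v^k)=:D$ and $\det D=1$. Thus $I+QD$ is normal with singular values $2,1,1$. Direct computation for $k=0$, together with cyclic symmetry, gives $(I+QD)v^{k+1}=-\mathbf 1$. Hence

$$(I+QD+E+W)(y-v^{k+1})=W(x-v^{k+1})-Ev^{k+1}.$$

Since $\|x-v^{k+1}\|\le\sqrt6+1/3<3$ and $\|v^{k+1}\|<3$, we get $\|y-v^{k+1}\|\le0.3/0.9=1/3$. Consecutive centres are $\sqrt6$ apart, which rules out convergence. □

## 3 Convergence Analysis

Let $(A,B)$ be regular, fix $b$, and let $x^*$ be the solution. Fix any $\Delta_0\in\mathcal D$ and put

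$$P=J_{\Delta_0},\qquad K_\Delta=P^{-1}J_\Delta,\qquad G=P^{-1}F .$$

For any $x,y$ there is $\Delta\in\mathcal D$ with $G(x)-G(y)=K_\Delta(x-y)$. By continuity, $\det K_\Delta>0$ on $\mathcal D$.

Let $\Delta[j]$ agree with $\Delta$ in the first $j$ diagonal positions and with $\Delta_0$ in the others. The first $j$ columns of $K_{\Delta[j]}$ are those of $K_\Delta$, and the rest are those of $I$. So the leading minor of order $j$ of $K_\Delta$ equals $\det K_{\Delta[j]}>0$.

By Lemma 1.1, applied to the first $j$ equations, there is a unique point $\pi_j(x)$ that agrees with $x$ in coordinates $j+1,\dots,n$ and satisfies $G_1=\dots=G_j=0$. In particular, $\pi_0(x)=x$ and $\pi_n(x)=x^*$. Define

$$u_j(x)=x_j-\pi_j(x)_j .$$

**Lemma 3.1.** *For all $x,y$ and $j$,*

$$|u_j(y)-u_j(x)-(y_j-x_j)|\le\kappa\sum_{i>j}|y_i-x_i|. \tag{3.1}$$

*For each $x$ there are $a_1,\dots,a_n\in[1/\kappa,\kappa]$ such that*

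$$|G_j(x)-a_ju_j(x)|\le\kappa\sum_{i<j}|u_i(x)|,\qquad \|x-x^*\|_\infty\le\kappa\|u(x)\|_1. \tag{3.2}$$

*Proof.* If $K_\Delta d=h$ and $h_1=\dots=h_j=0$, then

$$(-d_1,\dots,-d_j,h_{j+1},\dots,h_n)^\top=\sum_{i>j}d_i\,K_{\Delta[j]}^{-1}K_\Delta e_i , \tag{3.3}$$

as multiplication by $K_{\Delta[j]}$ shows. The entries of $K_{\Delta[j]}^{-1}K_\Delta$ are at most $\kappa$ in modulus. Taking $d=\pi_j(y)-\pi_j(x)$ and $h=G(\pi_j(y))-G(\pi_j(x))$, the $j$-th component of (3.3) gives (3.1).

Next take $d=\pi_{j-1}(x)-\pi_j(x)$ and $h=G(\pi_{j-1}(x))-G(\pi_j(x))$. Here $d_j=u_j(x)$, $d_i=0$ for $i>j$, and $h_i=0$ for $i<j$. By (3.3) with $j-1$ in place of $j$, all entries of $d$ and $h$ are at most $\kappa|u_j(x)|$ in modulus. Moreover $h_j=a_ju_j(x)$, where

$$a_j=\big(K_{\Delta[j-1]}^{-1}K_{\Delta[j]}\big)_{jj}=\frac{\det K_{\Delta[j]}}{\det K_{\Delta[j-1]}}\in(0,\kappa].$$

Exchanging the two matrices shows that $1/a_j\le\kappa$. Summed over $j$, the vectors $h$ and $d$ telescope to $G(x)$ and $x-x^*$. This proves (3.2). □

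**Theorem 3.2.** *Let $(A,B)$ be regular, let $R=9\kappa^2$, and put*

$$\Omega=P\Lambda,\qquad \Lambda=\mathbf{diag}(R^2,R^4,\dots,R^{2n}),\qquad \theta_0=\frac1{\sqrt n\,R^{n+1}\|P\|\|P^{-1}\|}.$$

*Then $\Omega$ is $\theta$-convergent for $0\le\theta\le\theta_0$, and every sequence satisfying (2.1) with such a $\theta$ obeys*

$$\|x^k-x^*\|_\infty\le nR^n\,(1-R^{-2n-1})^k\,\|x^0-x^*\|_\infty. \tag{3.4}$$

*Consequently, a pair has a $0$-convergent relaxation matrix if and only if it is regular.*

*Proof.* For $D\in\mathcal D$ we have $J_D+\Omega=J_\Delta(I+\Lambda)$ with $\Delta=(D+\Delta_0\Lambda)(I+\Lambda)^{-1}\in\mathcal D$. This matrix is nonsingular.

Consider one step from $x$ to $x+s$. It satisfies

$$(K_{D(x)}+\Lambda)s=-G(x)+r,\qquad \|r\|\le\theta\|P\|\|P^{-1}\|\|G(x)\|.$$

Write $u=u(x)$, take the $a_j$ from Lemma 3.1, and set $f_j=R^{2j}s_j+a_ju_j$. Define

$$V(x)=\sum_jR^j|u_j|,\quad \alpha=\sum_jR^{-j}a_j|u_j|,\quad \phi=\sum_jR^{-j}|f_j|,\quad \sigma=\sum_jR^j|s_j| .$$

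By (3.2), $\|G(x)\|_\infty\le\kappa\|u\|_1\le\kappa^2R^n\alpha$, so $\|r\|\le\alpha$. The step equation and (3.2) then give

$$|f_j|\le\kappa\sum_{i<j}|u_i|+\kappa\|s\|_1+\alpha .$$

We sum with weights $R^{-j}$ and use $a_i\ge1/\kappa$, $\|s\|_1\le\sigma/R$ and $R-1\ge8\kappa^2$:

$$\phi\le\frac{\kappa^2\alpha+\kappa\sigma/R+\alpha}{R-1}\le\frac\alpha4+\frac\sigma{72}.$$

The definition of $f_j$ gives $\sigma\le\alpha+\phi$. Hence $\sigma\le4\alpha/3$ and $\phi\le\alpha/3$.

Now $u_j+s_j=(1-R^{-2j}a_j)u_j+R^{-2j}f_j$, with $0<R^{-2j}a_j<1$. By (3.1),

$$V(x+s)\le V(x)-\alpha+\phi+\frac{\kappa\sigma}{R-1}\le V(x)-\frac\alpha2 .$$

Since $\alpha\ge\kappa^{-1}R^{-2n}V(x)$, each step multiplies $V$ by at most $1-R^{-2n-1}$.

Finally, (3.2) gives $\|x-x^*\|_\infty\le\kappa V(x)/R$. Since $u(x^*)=0$, (3.1) gives $V(x)\le2n\kappa R^n\|x-x^*\|_\infty$. These estimates prove (3.4). □

**Remark 3.3.** The theorem also gives convergence for any tolerances $\theta_k\to0$, such as the schedule [15, (3.12)], because eventually $\theta_k\le\theta_0$. For the pair (1.2), the choice $\Delta_0=I$ gives $P=2I$. Then $\Omega=2\Lambda$ is positive diagonal, so the method of [15] solves every $P$-matrix LCP with a relaxation matrix of the suggested kind.

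## 4 Lower Bound Results

We first show that the exponential size of $\Lambda$ is unavoidable.

**Example 4.1.** Let $m\ge1$, $n=3m$ and $t\ge28$. Let $L\in\mathbb R^{m\times m}$ have ones strictly below the diagonal and zeros elsewhere. Define

$$N=\tfrac1t\mathbf 1\mathbf 1^\top-L,\qquad C=Q^2-Q,\qquad M=I_m\otimes C+\tfrac1{40}\,N\otimes\mathbf 1_3\mathbf 1_3^\top ,$$

and take $(A,B)$ from (1.2), so that $J_\Delta=(I+\Delta)+M(I-\Delta)$.

The coordinates form $m$ groups of three. The block $C$ will force some relaxation in every group, and $N$ will prevent any three groups from using relaxations of comparable size.

**Lemma 4.2.** *In Example 4.1, $M$ is a $P$-matrix and $\kappa(A,B)\le165t$.*

*Proof.* Let $w+Mz=0$ and $\delta=\sum_i\min\{|w_i|,|z_i|\}$. We first show that

$$\max\{\|w\|_\infty,\|z\|_\infty\}\le165\,t\,\delta. \tag{4.1}$$

Let $\zeta_a$ be the sum of the entries of $z$ in group $a$, and let $\delta_a$ be the contribution of that group to $\delta$. For $a=1,\dots,m+1$ put $p_a=\sum_{c<a}\zeta_c-\frac1t\sum_c\zeta_c$. Then

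$$p_{a+1}=p_a+\zeta_a,\qquad p_{m+1}=-(t-1)p_1. \tag{4.2}$$

Within group $a$, with local indices and $q=p_a/40$, the equations read

$$w_1=q+z_3-z_2,\qquad w_2=q+z_1-z_3,\qquad w_3=q+z_2-z_1 .$$

Up to cyclic symmetry, there are four possibilities for the set of local indices with $|w_i|<|z_i|$.

- For $\emptyset$, we have $\delta_a=|z_1|+|z_2|+|z_3|\ge|\zeta_a|$.
- For $\{1\}$, use $q=w_1+z_2-z_3$ and $z_1=\zeta_a-z_2-z_3$.
- For $\{1,2\}$, use $\zeta_a=w_2-w_1+3z_3$, $z_1=w_2+z_3-q$ and $z_2=q+z_3-w_1$.
- For $\{1,2,3\}$, use $3q=w_1+w_2+w_3$, and $3z_3=\zeta_a+w_1-w_2$ with its cyclic shifts.

In each case

$$\gamma_a:=\min\{|p_a|,|\zeta_a|\}\le40\delta_a,\qquad |z_i|\le|\zeta_a|+|q|+\delta_a. \tag{4.3}$$

Changing the sign of $(w,z)$ if necessary, assume $p_1\ge0$, so that $p_{m+1}\le0$. By (4.2),

$$\max\{p_a,0\}\le\max\{p_{a+1},0\}+\gamma_a,\qquad |p_a|\le|p_{a+1}|+\gamma_a .$$

The first inequality gives $p_1\le40\delta$, hence $|p_{m+1}|\le40(t-1)\delta$. The second gives $|p_a|\le40t\delta$ for all $a$, hence $|\zeta_a|\le80t\delta$. Now (4.3) yields $\|z\|_\infty\le82t\delta$, and the group equations yield (4.1).

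To prove regularity, let $J_\Delta y=0$ and put $w=(I+\Delta)y$, $z=(I-\Delta)y$. Then $w+Mz=0$ and every $w_iz_i\ge0$. These products sum to $p_a\zeta_a/40$ over group $a$, so $p_a\zeta_a\ge0$. Thus, once some $p_a$ is nonzero, all later ones are nonzero with the same sign. By (4.2), this forces $p_1=p_{m+1}=0$, and then every $p_a=0$. Hence every $w_iz_i=0$, and (4.1) gives $y=0$. By Lemma 1.1, $M$ is a $P$-matrix.

Finally, let $y=J_D^{-1}J_{D'}e_j$ for signatures $D,D'$. If $D_{jj}=D'_{jj}$, then $y=e_j$. Otherwise put

$$2w=(I+D)y-(I+D')e_j,\qquad 2z=(I-D)y-(I-D')e_j .$$

Then $w+Mz=0$. The pair $\{w_i,z_i\}$ equals $\{y_i,0\}$ for $i\ne j$ and $\{y_j,-1\}$ for $i=j$. So $\delta\le1$, and (4.1) gives $\|y\|_\infty\le165t$. □

Since $A+B=2I$, for fixed $t$ all generalized Jacobians and their inverses have entries bounded independently of $n$.

**Theorem 4.3.** *If $\Omega=\mathbf{diag}(\omega_1,\dots,\omega_n)$, with all $\omega_i\ge0$, is $0$-convergent for Example 4.1, then*

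$$\|\Omega\|>\frac1{20}\Big(\frac t{28}\Big)^{\lfloor(m-1)/2\rfloor}.$$

*Moreover, for $b=x^0=2\cdot\mathbf 1$, the RGN method needs more than $\|\Omega\|/4$ steps to halve $\|x^k-x^*\|_\infty$.*

*Proof. Step 1: every group contains an index with $\omega_i>1/20$.* Suppose the block $\Omega_a$ of group $a$ has norm at most $1/20$. Let $b$ equal $-1$ on this group and $1$ elsewhere. Let $x^0$ equal $v^0$ on this group and $1$ elsewhere. We show by induction that the block $x_a^k$ is within $1/3$ of $v^k$ and that all other coordinates are positive.

Under the induction hypothesis, the columns of $J_{D(x^k)}$ outside group $a$ are those of $2I$. So the equations of group $a$ in (2.2) involve only that group. Multiply them by $(I+Q)/2$ and use $(I+Q)C=I-Q$. The result is the equation of Lemma 2.4, with

$$W=\tfrac12(I+Q)\Omega_a,\qquad E=\tfrac1{40t}\mathbf 1\mathbf 1^\top\big(I-D(x_a^k)\big).$$

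Both matrices have norm at most $1/20$. Hence $\|x_a^{k+1}-v^{k+1}\|\le1/3$, and in particular $\|x_a^{k+1}\|<2$. For $i$ outside the group,

$$(2+\omega_i)x_i^{k+1}\ge\omega_ix_i^k+1-\tfrac2{40}\|x_a^{k+1}\|_1>0 .$$

This completes the induction and contradicts convergence.

*Step 2: three such indices cannot have comparable relaxations.* Select one index with $\omega_i>1/20$ from each group. Take any three selected indices, and let $D$ be $-1$ on them and $1$ elsewhere. After a permutation, $J_D^{-1}\Omega$ is block triangular with a diagonal block $N_3^{-1}\mathbf{diag}(\ell)$. Here $\ell$ lists the three numbers $20\omega_i>1$, and $N_3$ is the matrix $N$ of order three.

Every principal minor of $N_3$ of order $1$, $2$ or $3$ equals $1/t$. The characteristic polynomial of this block is therefore

$$\chi(\mu)=\mu^3-c_1\mu^2+c_2\mu-tc_3,$$

where $c_1,c_2,c_3$ are the elementary symmetric functions of $\ell$.

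We check that Lemma 2.3(b) applies. Each principal minor of $J_\Delta$ is a positive multiple of some $\det J_{\Delta'}$, and so is nonzero. By Jacobi's identity, the principal minors of $J_\Delta^{-1}$ are nonzero too. We may thus take for $Y$ the nonzero columns of $\Omega^{1/2}$.

It follows that the roots of $\chi$ have real parts greater than $-1/2$. Consequently

$$\chi(c_1+1)=(1+\mu_1+\mu_2)(1+\mu_1+\mu_3)(1+\mu_2+\mu_3)>0,$$

because the factors have positive real parts and are real or occur in conjugate pairs. Ordering the three numbers as $1<\ell_1\le\ell_2\le\ell_3$, we obtain

$$t\ell_1\ell_2\ell_3<(1+c_1)(1+c_1+c_2)\le4\ell_3\cdot7\ell_2\ell_3 .$$

That is,

$$\ell_3>\tfrac t{28}\,\ell_1. \tag{4.4}$$

Sort all $m$ selected values and apply (4.4) to consecutive triples. This proves the bound on $\|\Omega\|$.

*Step 3: a large entry slows the iteration.* For $b=x^0=2\cdot\mathbf 1$ we have $x^*=\mathbf 1$. The iterates stay positive, and

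$$x_i^k-1=\Big(\frac{\omega_i}{2+\omega_i}\Big)^k\ge1-\frac{2k}{2+\omega_i}.$$

For the largest $\omega_i$, this exceeds $1/2$ whenever $k\le\|\Omega\|/4$. □

For a $P$-matrix $M$, let $\omega(M)$ be the infimum of $\|\Omega\|$ over nonnegative diagonal matrices that are $0$-convergent for (1.2). Let $\omega(n,\kappa_0)$ be the supremum of $\omega(M)$ over $P$-matrices of order $n$ with $\kappa\le\kappa_0$.

**Corollary 4.4.** *For $n\ge3$ and $\kappa_0\ge4620$,*

$$\frac1{20}\Big(\frac{\kappa_0}{4620}\Big)^{\lfloor(n-3)/6\rfloor}\le\omega(n,\kappa_0)\le2(3\kappa_0)^{4n}.$$

*Thus $\omega(n,\kappa_0)=\kappa_0^{\Theta(n)}$ once $n$ and $\kappa_0$ exceed absolute constants. With the best such $\Omega$, the worst-case number of RGN steps needed to halve the maximum-norm error is also $\kappa_0^{\Theta(n)}$.*

*Proof.* The upper bounds follow from Theorem 3.2 and Remark 3.3. For the lower bounds, apply Theorem 4.3 with $t=\kappa_0/165$ and $m=\lfloor n/3\rfloor$. Append an identity block to $M$ if necessary. It decouples and does not change $\kappa$. □

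We now allow dense relaxation matrices, within the class $\|A^{-1}\|\|B\|<1$.

**Example 4.5.** Let $n=3$, $A=-I$ and $B=-\beta Q$, where $0<\beta<1$. Then $\|A^{-1}\|\|B\|=\beta$, and the Picard iteration $x^{k+1}=A^{-1}(b-B|x^k|)$ is a contraction with factor $\beta$.

**Theorem 4.6.** *The following statements hold for Example 4.5.*

*(i) If $\beta\ge0.99$, no symmetric positive semi-definite matrix is $0$-convergent.*

*(ii) Let $0<\theta<1$ and $1-\beta\le\theta^2/200$. For every $\theta$-convergent $\Omega\in\mathbb R^{3\times3}$, there are $b$ and a sequence satisfying (2.1) such that*

$$x^k-x^*=\rho^k(x^0-x^*)\ne0,\qquad \rho>1-\frac{80(1-\beta)}\theta .$$

*Proof.* Put $\varepsilon=1-\beta$, so that $\varepsilon\le1/100$ in both parts. For $b=\mathbf 1$, the negative of (2.2) is the equation of Lemma 2.4 with $E=-\varepsilon QD(x^k)$ and $W=-\Omega$. Every $0$-convergent matrix therefore satisfies

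$$\|\Omega\|>9/100. \tag{4.5}$$

Consider the four signatures with $\det D=-1$. For them $(QD)^3=-I$, and

$$J_D^{-1}=-\frac{I-\beta QD+\beta^2(QD)^2}{1-\beta^3}.$$

Both $QD$ and $(QD)^2$ have average zero over these four signatures.

(i) Suppose $\Omega$ is symmetric positive semi-definite and $0$-convergent. By averaging and (4.5), one of the four signatures satisfies

$$\operatorname{tr}(J_D^{-1}\Omega)\le-\frac{\operatorname{tr}\Omega}{1-\beta^3}<-3 .$$

Each $-J_\Delta^{-1}$ has a positive definite symmetric part, so Lemma 2.3(b) applies to a full-rank factorization $\Omega=YY^\top$. It shows that the trace exceeds $-3/2$, a contradiction.

(ii) For each of the four signatures, let $g$ be a unit vector with $QDg=-g$. The projector $gg^\top=(I-QD+(QD)^2)/3$ has average $I/3$. We can therefore choose $D$ so that

$$\nu:=\|\Omega g\|\ge\|\Omega\|/\sqrt3>1/20 .$$

The other eigenvalues of $QD$ are $e^{\pm i\pi/3}$. Hence $J_D^{-1}=-gg^\top/\varepsilon+S$, where $S$ has rank two and $\|S\|\le1$. With the unit vector $h=-\Omega g/\nu$,

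$$H:=\Omega J_D^{-1}=\frac\nu\varepsilon\,hg^\top+\Omega S,\qquad\|\Omega S\|\le2\nu .$$

If $g^\top h\le-\theta/4$, then $\operatorname{tr}H\le\nu(4-\theta/(4\varepsilon))\le-46\nu<-3/2$, contrary to Lemma 2.3(a). So $g^\top h>-\theta/4$.

Put $f=h+\frac\theta2g$ and $\mu=\nu\,g^\top f/\varepsilon$. Then $\|f\|>1$ and $\mu>\nu\theta/(4\varepsilon)$, so $\mu\theta>50\nu$. It follows that

$$\|Hf-\mu f\|=\Big\|\Omega Sf-\frac{\mu\theta}2g\Big\|\le\Big(2\nu+\frac{\mu\theta}2\Big)\|f\|\le\mu\theta\|f\| .$$

Take $x^*=D\mathbf 1$, $b=J_Dx^*$, $\rho=\mu/(1+\mu)$ and $x^k=x^*+c\rho^kJ_D^{-1}f$. For small $c>0$, all these points have $D(x^k)=D$, and $F(x^k)=c\rho^kf$. The left side of (2.1) equals

$$\frac{c\rho^k}{1+\mu}\,\|\mu f-Hf\|\le\theta\|F(x^k)\| .$$

The sequence is therefore admissible, and $1-\rho<1/\mu<80\varepsilon/\theta$. □

**Remark 4.7.** The proof gives $\ln(1/\rho)<1/\mu<(80/\theta)\ln(1/\beta)$, which is the comparison with the Picard iteration stated in the abstract. Part (ii) is unchanged when the equation is multiplied by a nonzero multiple of an orthogonal matrix. It therefore also holds for the AVE with $A=-Q^\top/\beta$. It holds as well for the pair $(I,\beta Q)$, where $A$ is symmetric positive definite as in [15, Theorem 3.7].

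## 5 Concluding Remarks

Once $\Omega$ may be chosen freely and the tolerance is small enough, condition (1.3) can be replaced by unique solvability for every $b$. For general pairs this requires giving up semi-definiteness. For complementarity problems diagonal relaxation suffices, at a worst-case cost of $\kappa^{\Theta(n)}$ steps.

All our lower bounds concern a constant $\Omega$ that works for every $b$. The exponential bound is proved only for nonnegative diagonal $\Omega$, and Theorem 4.6(ii) is a worst case over the inner errors allowed by (2.1). We do not know whether every regular pair has a dense relaxation matrix with which the exact method halves the error in a number of steps polynomial in $n$ and $\kappa$.
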